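\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bu}{\mathbf{u}}
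\newcommand{\bv}{\mathbf{v}}\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\hY}{\hat{\mathbf{Y}}}\newcommand{\cI}{\mathcal{I}}\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\LL}{\mathbb{L}}
\newcommand{\Tr}{\mathrm{Tr}}\newcommand{\Fro}{\mathrm{F}}
\newcommand{\pair}[1]{\langle #1\rangle_i}

\begin{document}

\title[Unbiased and positive control variates]{Unbiased and Positive Definite Control Variates for Sketched Finite Element Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Control variates reduce the variance of a sampled finite element matrix, but the corrected matrix can be indefinite, and the usual repairs introduce bias. We ask how many coefficient values an unbiased sketch of an $s\times s$ projected stiffness matrix must read if it is to be exact on constant coefficients and retain the order structure of the true matrix. A sketch that is monotone in the coefficients, and in particular any linear and positive one, needs exactly $s(s+1)/2$ values in the worst case. A nonlinear parameter-oblivious sketch is positive definite with only $\mathcal O(s)$ values, and at any contrast its variance is to first order no larger than that of the best scalar control variate. Keeping the spectrum between the extreme coefficient values again costs exactly $s(s+1)/2$ for oblivious sketches, linear or not, whereas an adaptive sketch achieves this with $\mathcal O(s\log s)$. We obtain the corresponding bounds for control variates that are constant on each of several regions.
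\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In multi-query simulation with the Finite Element Method (FEM), a Galerkin projection reduces each large linear system to one of small dimension $s$. The reduced matrix has the form $\bY(\bP)=\bU^\top\bP\bU$, where $\bU$ is fixed with orthonormal columns and the positive diagonal $\bP$ holds the coefficients of the query. This matrix inherits three properties from the underlying physics. It is positive definite, its spectrum lies between the smallest and the largest coefficient, and it increases with the coefficients. Assembling it, however, takes a pass over the whole mesh.

Row sampling avoids this pass \cite{LWKP}. Polydorides, Wu, Noori, Vandierendonck and Woods \cite{PWNVW} sample with probabilities that do not depend on $\bP$, and reduce the variance by subtracting the known sampling error of a region-wise constant field. They observe that the corrected sketch need not be positive definite, so they damp it when necessary and fuse it with an uncorrected one. The same difficulty is familiar in covariance estimation. There, linear control variates are unbiased but can be indefinite, while eigenvalue truncation \cite{HLT} and the manifold estimators of Maurais et al.\ \cite{MAPM1,MAPM2} restore definiteness at the expense of an exact mean. Unbiased spectral sparsifiers \cite{CMP,Ercan}, which descend from \cite{BSS,LS}, are positive definite but do not reproduce the control field exactly. Balanced sampling \cite{DT} does reproduce it, using one sample per constraint, which here means $s(s+1)/2$ samples per region. Unbiased estimators confined to the range of their target were studied for multinomial data by Hoeffding \cite{Hoeffding}.

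This leaves a question that, to our knowledge, has not been asked: how many coefficients must be read by a single sketch that is unbiased, is exact on the control fields, and keeps the structure of $\bY(\bP)$? The answer is different for each of the three properties. For one region we show that:
\begin{itemize}
\item monotonicity costs $s(s+1)/2$ entries, even for nonlinear and adaptive sketches;
\item positive definiteness costs $\Theta(s)$ entries, by an oblivious nonlinear correction that to first order loses no variance against the best scalar control variate; and
\item the spectral bounds cost $s(s+1)/2$ entries for every oblivious sketch, but only $\mathcal O(s\log s)$ for an adaptive one.
\end{itemize}
Section 2 defines the problem and states the main theorem, and section 3 prepares two sampling schemes. Section 4 contains the lower bounds and section 5 the two new estimators. The longer proofs are in the appendices.

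\subsection{Notation}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\Fro$ is the Frobenius norm. For symmetric matrices, $\preceq$ is the semidefinite order, $|\bB|=(\bB^2)^{1/2}$, and inverse square roots are taken on the range. The diagonal entries of $\bP$ are $p_i$, with extremes $p_{\min}$ and $p_{\max}$, and $\bI_S$ is the diagonal indicator of an index set $S$. We write $\VV(\bX)=\EE\|\bX-\EE\bX\|_\Fro^2$. All implied constants are absolute.

\section{Finite element and sketching preliminaries}

Linear elements for a diffusion equation with a diagonal coefficient tensor give a stiffness matrix $\bD^\top\bP\bD$, where $\bD$ is a discrete gradient with $N$ rows. Let $\bPhi$ hold a reduced basis of dimension $s$, and let $\bU\in\RR^{N\times s}$ be an orthonormal basis for the range of $\bD\bPhi$. After a fixed change of variables \cite{PWNVW}, the projected matrix is
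\[
\bY(\bP)=\sum_{i=1}^N p_i\bA_i,\qquad \bA_i=\bu_i\bu_i^\top,\qquad \sum_{i=1}^N\bA_i=\bI,
\]
where $\bu_i^\top$ is the $i$th row of $\bU$. We discard zero rows, so the leverage scores $\ell_i=\|\bu_i\|^2$ are positive and sum to $s$.

The indices are partitioned into regions $\cI_1,\dots,\cI_\mu$, and we put $\bY_j=\sum_{i\in\cI_j}\bA_i$. The control fields form the class $\LL$ of positive diagonals that are constant on each region. We obtain $\bP^-,\bP^+\in\LL$ by replacing each entry of $\bP$ with the minimum, respectively the maximum, over its region.

\begin{definition}
A \emph{sketch} is a randomised procedure that knows $\bU$ and the regions, reads entries of $\bP\succ0$ one at a time, possibly adaptively, and returns a symmetric matrix $\hY(\bP)$. If $S(\bP)$ is the set of indices read, the \emph{cost} is $\sup_\bP\EE|S(\bP)|$. The sketch is \emph{oblivious} if $S(\bP)$ depends only on the random seed.
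\end{definition}

We always compare different inputs under the same seed, so that
\begin{equation}\label{local}
p_i'=p_i\ \text{ for all } i\in S(\bP)\quad\Longrightarrow\quad \hY(\bP')=\hY(\bP).
\end{equation}

\begin{definition}
A sketch is \emph{unbiased} if $\EE\hY(\bP)=\bY(\bP)$ for all $\bP$, and \emph{exact} if $\hY(\bT)=\bY(\bT)$ for all $\bT\in\LL$. It is
\begin{itemize}
\item \emph{positive} if $\hY(\bP)\succ0$,
\item \emph{range-preserving} if $\bY(\bP^-)\preceq\hY(\bP)\preceq\bY(\bP^+)$,
\item \emph{monotone} if $\hY(\bP)\preceq\hY(\bP')$ whenever $\bP\preceq\bP'$.
\end{itemize}
Each relation must hold almost surely for every fixed input or pair of inputs.
\end{definition}

Exactness expresses the purpose of a control variate, namely that the variance vanishes when the coefficients coincide with a control field. An exact monotone sketch is range-preserving, and a range-preserving sketch is exact and positive. A positive sketch that is linear in $\bP$ is monotone. When $\mu=1$, range preservation reads $p_{\min}\bI\preceq\hY(\bP)\preceq p_{\max}\bI$, so the condition number of the sketch never exceeds that of $\bP$.

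\begin{theorem}\label{main}
For all $s,\mu\ge1$, the least cost of an unbiased and exact sketch, in the worst case over $N$, $\bU$ and the regions, is as follows.
\begin{center}\upshape\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & oblivious & adaptive\\\hline
positive & $\Theta(\mu s)$ & $\Theta(\mu+s)$\\
range-preserving & $\mu s(s+1)/2$ & between $\mu s$ and $\mathcal O(\mu s\log 2s)$\\
monotone & $\mu s(s+1)/2$ & $\mu s(s+1)/2$
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
The upper bounds are lemma \ref{balanced}, corollary \ref{regions} and theorem \ref{adaptive}. The lower bounds are theorems \ref{monotone} and \ref{oblivious} and proposition \ref{linearlower}.
\end{proof}

\section{Randomised sketching}

Our first scheme is the existence statement behind balanced sampling \cite{DT}.

\begin{lemma}\label{balanced}
There are random weights $w_i\ge0$ with $\EE w_i=1$ such that, in each region, $\sum_{i\in\cI_j}w_i\bA_i=\bY_j$ and at most $s(s+1)/2$ weights are non-zero. The sketch $\sum_iw_ip_i\bA_i$ is oblivious, unbiased, exact and monotone.
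\end{lemma}

\begin{proof}
The non-negative solutions of $\sum_{i\in\cI_j}w_i\bA_i=\bY_j$ form a polytope, which is bounded because every $\ell_i>0$. It is defined by $s(s+1)/2$ equations, so each vertex has at most that many non-zero entries. The vector of ones lies in the polytope and is therefore the mean of a random vertex.
\end{proof}

The second scheme is Bernoulli sampling with prescribed probabilities $\eta_i$, which are raised when the running error approaches a barrier. It is a variant of the online barrier sampler of Cohen, Musco and Pachocki \cite{CMP}, and we prove the form that we need.

\begin{lemma}\label{guard}
Let $\bB_1,\dots,\bB_n$ be symmetric $d\times d$ matrices with $\sum_i|\bB_i|\preceq\bI$, let $\epsilon,\eta_i\in(0,1]$, and let $\xi_i$ be independent and uniform on $[0,1]$. Starting from $\bX_0=\frac\epsilon2\bI$, set
\begin{gather*}
\lambda_i=\min\bigl\{1,\tfrac8\epsilon\Tr(\bX_{i-1}^{-1}|\bB_i|)\bigr\},\qquad q_i=\max\{\eta_i,\lambda_i\},\qquad w_i=\mathbf 1[\xi_i\le q_i]/q_i,\\
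\bX_i=\bX_{i-1}+\tfrac\epsilon2|\bB_i|-(w_i-1)\bB_i .
\end{gather*}
Then the $w_i-1$ are martingale differences with conditional variances at most $1/\eta_i-1$, and
\[
\sum_i(w_i-1)\bB_i\preceq\epsilon\bI\quad\text{always},\qquad \EE\sum_i\lambda_i\le 23d/\epsilon^2 .
\]
\end{lemma}

\begin{proof} See appendix \ref{app:guard}. \end{proof}

Both of our estimators use $d=2s$ and $\epsilon=1/16$. The expected sample size is then at most $\sum_i\eta_i+C_0s$, with $C_0=46\cdot16^2$.

\begin{remark}\label{twoofthree}
Let $\mu=1$, take $\bB_i=\mathrm{diag}(\bA_i,-\bA_i)$, $\eta_i=\ell_i$ and $\epsilon<1$, and put $\bF=\sum_iw_ip_i\bA_i$ and $\bG=\sum_iw_i\bA_i$. Then $\|\bG-\bI\|\le\epsilon$, at cost $\mathcal O(s/\epsilon^2)$. The sketch $\bF$ is unbiased and positive, $\bF-p_1(\bG-\bI)$ is unbiased and exact, and $\bG^{-1/2}\bF\bG^{-1/2}$ is exact and positive. All three are linear, so any two of these requirements can be met cheaply.
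\end{remark}

\section{Lower bound analysis}

One instance gives all the lower bounds. Identify $\RR^s$ with the vectors of zero sum in $\RR^{s+1}$. In the \emph{simplex instance}, each region has one row
\[
\bu_{\{a,b\}}=(\mathbf e_a-\mathbf e_b)/\sqrt{\mu(s+1)}
\]
for each of the $s(s+1)/2$ edges of the complete graph on $s+1$ vertices. Then $\bY_j=\bI/\mu$. The matrices $\bA_i$ of one region are linearly independent, because only the edge $\{a,b\}$ contributes to the $(a,b)$ entry.

\begin{remark}
This instance occurs on any mesh with enough interior hat functions of disjoint supports. Assign one such function $\boldsymbol\varphi_i$ to each row, scaled so that $\|\bD\boldsymbol\varphi_i\|=1$, and project on the columns of $\sum_i\boldsymbol\varphi_i\bu_i^\top$. If the diagonal of parameters equals $p_i$ on the $i$th support, the projected matrix is $\sum_ip_i\bA_i$, and reading an entry reveals at most one $p_i$.
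\end{remark}

We use one observation repeatedly:
\begin{equation}\label{rankone}
\bM\succeq0\ \text{ and }\ \EE\bM\in\RR\bA_i\quad\Longrightarrow\quad \bM\in\RR\bA_i\ \text{ almost surely}.
\end{equation}
Indeed, for $\bx$ in a basis of $\bu_i^\perp$, the variable $\bx^\top\bM\bx$ is non-negative with mean zero, and so $\bM\bx=0$.

\subsection{On monotone sketches}

\begin{theorem}\label{monotone}
Consider an unbiased monotone sketch on the simplex instance.
\begin{enumerate}
\item[(i)] If it is exact, then on the input $2\bI$ it almost surely reads every entry.
\item[(ii)] If it is positive, $\mu=1$ and $m=\EE|S(\bI)|$, then
\[
\VV\bigl(\hY(\bI)\bigr)\ge\frac{s^2}{2m}\Bigl(1-\frac mN\Bigr),\qquad N=\frac{s(s+1)}2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Raising the single entry $p_i$ changes the output by a positive semidefinite matrix whose mean is a multiple of $\bA_i$. By \eqref{rankone}, the change is itself such a multiple. Outside one null set this holds for all rational inputs at once, so for those inputs
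\begin{equation}\label{chain}
\bP\preceq\bP'\quad\Longrightarrow\quad\hY(\bP')-\hY(\bP)\in\mathrm{span}\{\bA_i: p_i\ne p_i'\}.
\end{equation}

(i) Let $S=S(2\bI)$ and $\bT=2\bI-\bI_{\cI_j}\in\LL$. The input $\bT+\bI_{S\cap\cI_j}$ agrees with $2\bI$ on $S$. By exactness, \eqref{local} and \eqref{chain}, the matrix $\bY_j=\hY(2\bI)-\hY(\bT)$ lies in the span of the $\bA_i$ with $i\in S\cap\cI_j$. Linear independence forces $S\supseteq\cI_j$, for every $j$.

(ii) Let $S=S(\bI)$. The same argument places $\hY(\bI)-\hY(2^{-k}\bI)$ in the span of the $\bA_i$ with $i\in S$. As $k\to\infty$ the second term tends to zero almost surely, because it is positive and its expected traces are summable. Hence $\hY(\bI)=\sum_iw_i\bA_i$ with $w_i=0$ outside $S$, and $\EE w_i=1$ by linear independence. By the Cauchy--Schwarz inequality, $\sum_i\EE w_i^2\ge\sum_i1/\PP(i\in S)\ge N^2/m$. The off-diagonal entries alone therefore contribute at least $2(N^2/m-N)/(s+1)^2$ to the variance, which is the stated bound.
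\end{proof}

For linear sketches, part (i) amounts to the known extremality of rank-one quantum measurements with linearly independent effects \cite{DLP}. The bound in (ii) is exactly half the variance of plain Bernoulli sampling with the same expected size. Thus a linear correction that is unbiased and always positive can gain at most a factor of two on this instance, even when the coefficients equal the control field.

\subsection{On range-preserving sketches}

Without monotonicity, \eqref{chain} is no longer available. Oblivious sketches nevertheless face the same cost, because the two spectral bounds force certain vectors to be eigenvectors of the output. The obstruction is the orthogonality condition that characterises norm retrieval in frame theory \cite{CGJT}.

\begin{theorem}\label{oblivious}
Let $\delta\ge0$, and suppose that an oblivious unbiased sketch on the simplex instance satisfies
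\[
\bY(\bP^-)-\delta\,\bY(\bP^+-\bP^-)\preceq\hY(\bP)\preceq\bY(\bP^+)+\delta\,\bY(\bP^+-\bP^-).
\]
Then each entry is read with probability at least $1-4\delta s^2$. In particular, an oblivious, unbiased and range-preserving sketch reads every entry.
\end{theorem}

\begin{proof}
Fix a region and an edge $e=\{a,b\}$ in it. Let $\bP'$ equal $2$ on the edges of this region that contain $a$, and $1$ everywhere else. Let $\bP$ be the same, except that $p_e=1$. The hypothesis gives
\[
\bX=\mu\bigl(\hY(\bP)-\bI\bigr)+\delta\bI\succeq0,\qquad \bX'=(1+\delta)\bI-\mu\bigl(\hY(\bP')-\bI\bigr)\succeq0 .
\]
Let $\bx_a,\bx_b$ be the normalised projections of $\mathbf e_a,\mathbf e_b$ on the zero-sum vectors, so that $\bx_a^\top\bx_b=-1/s$. Put $\zeta=\bx_b^\top\bX\bx_b$ and $\zeta'=\bx_a^\top\bX'\bx_a$. In this region, no edge with $p_i=2$ contains $b$, and no edge with $p'_i=1$ contains $a$. Unbiasedness therefore gives $\EE\zeta=\EE\zeta'=\delta$.

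If $e$ is not read, the two outputs coincide. Then $\bX+\bX'=(1+2\delta)\bI$, both matrices have norm at most $1+2\delta$, and
\[
\frac{1+2\delta}{s}\le|\bx_a^\top\bX\bx_b|+|\bx_a^\top\bX'\bx_b|\le\sqrt{1+2\delta}\,\bigl(\sqrt\zeta+\sqrt{\zeta'}\bigr).
\]
Hence $\zeta+\zeta'\ge1/(2s^2)$, an event of probability at most $4\delta s^2$ by Markov's inequality.
\end{proof}

The proof uses only coefficients of contrast two. Some restriction on $\delta$ is necessary, since the sketch $\bF-p_1(\bG-\bI)$ of remark \ref{twoofthree} satisfies the hypothesis with $\delta=\epsilon$. The remaining lower bounds are linear in $s$.

\begin{proposition}\label{linearlower}
On the simplex instance, an unbiased, exact and positive sketch has cost at least $\max\{\mu,s\}$. If it is also oblivious or range-preserving, its cost is at least $\mu s$.
\end{proposition}

\begin{proof} See appendix \ref{app:lower}. \end{proof}

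\section{Sketch variance reduction}

\subsection{Positive control variates}

By theorem \ref{monotone}, a cheap positive correction has to be nonlinear. We let each sketch in an ensemble decide on which subspace the correction of the next sketch may act, and its own positive contribution then covers that correction. Fitting a control variate on a separate sample in order to remove bias is classical \cite{Mickey,AW}. The additional ingredient here is a spectral cut-off.

Let $\mu=1$, $\nu\ge3$, $c\ge s$ and $\eta_i=\min\{1,c\ell_i/s\}$. Draw independent weight vectors $w^{(1)},\dots,w^{(\nu)}$ from lemma \ref{guard}, with $\bB_i=\mathrm{diag}(\bA_i,-\bA_i)$ and $\epsilon=1/16$. Set
\[
\bF_t=\sum_iw_i^{(t)}p_i\bA_i,\qquad \bE_t=\sum_iw_i^{(t)}\bA_i-\bI,\qquad \tau_t=\frac{\Tr\,\bF_t}{s+\Tr\,\bE_t},\qquad\bar\bY=\frac1\nu\sum_t\bF_t,
\]
so that $\|\bE_t\|\le1/16$. Let $\bPi_t$ be the orthogonal projector on the eigenvectors of $\bF_t$ with eigenvalue at least $\tau_t/8$. With indices taken modulo $\nu$, define
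\begin{equation}\label{Yplus}
\bY_+(\bP)=\bar\bY-\frac1\nu\sum_{t=1}^\nu\tau_t\,\bPi_t\bE_{t+1}\bPi_t .
\end{equation}
The weights and the $\bE_t$ can be computed offline, and the correction takes $\mathcal O(\nu s^3)$ operations per query.

\begin{theorem}\label{positive}
The sketch $\bY_+$ is oblivious, unbiased and exact, and has cost at most $\nu(c+C_0s)$. For every $\bP\succ0$ and every outcome of the sampling,
\begin{equation}\label{sandwich}
\tfrac{15}{32}\,p_{\min}\bI\preceq\tfrac12\bar\bY\preceq\bY_+(\bP)\preceq\tfrac32\bar\bY .
\end{equation}
Moreover,
\begin{equation}\label{variance}
\VV\bigl(\bY_+(\bP)\bigr)\le\Bigl(1+\frac{20s}c\Bigr)\frac{s\,\sigma^2}{\nu c},\qquad \sigma^2=\min_{\tau\in\RR}\sum_i\ell_i(p_i-\tau)^2 .
\end{equation}
\end{theorem}

\begin{proof} See appendix \ref{app:positive}. \end{proof}

For comparison, apply the best constant control field to $\nu$ plain Bernoulli sketches, choosing it with full knowledge of $\bP$ and with no regard for definiteness. The resulting variance is \cite{PWNVW}
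\[
\frac1\nu\min_\tau\sum_i\Bigl(\frac1{\eta_i}-1\Bigr)\ell_i^2(p_i-\tau)^2\ \ge\ (1-\max_i\eta_i)\frac{s\,\sigma^2}{\nu c}.
\]
So when $c/s\to\infty$ and $\max_i\eta_i\to0$, positivity costs a factor of at most $1+o(1)$ in both variance and sample size, uniformly over all $\bP$. The reason is that the cut-off acts only in directions where the coefficients are far below their mean, and there the correction would have added variance. The comparison is with a scalar weight; we make no such claim against the entrywise weights also considered in \cite{PWNVW}.

\begin{corollary}\label{regions}
For any $\mu$, there is an unbiased, exact and positive sketch that is oblivious with cost $\mathcal O(\mu s)$, and another that reads in two rounds with cost $\mu+\mathcal O(s)$.
\end{corollary}

\begin{proof}
Take $\nu=3$ and $c=s$. For the first sketch, apply theorem \ref{positive} in the range of each $\bY_j$ to the rows $\bY_j^{-1/2}\bu_i$, $i\in\cI_j$. Multiply each result on both sides by $\bY_j^{1/2}$, and add. For the second, read one entry per region and let $\bT\in\LL$, with entries $t_i$, take those values. Apply the theorem to the rows $\sqrt{t_i}\,\bY(\bT)^{-1/2}\bu_i$ and the coefficients $p_i/t_i$, and multiply on both sides by $\bY(\bT)^{1/2}$. If $\bP\in\LL$, the new coefficients all equal one, so the result is exact.
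\end{proof}

\subsection{Range-preserving estimator}

By lemma \ref{balanced}, it suffices to treat a single region with $n\le s(s+1)/2$ rows, whose weights we absorb into $\bA_1,\dots,\bA_n$. We build the estimate in instalments. Each instalment guesses the unread coefficients and corrects the guesses by sampling. Its sampling error is covered by the distance from the current estimate to the two spectral bounds, and the entries read increase that distance enough to allow a larger instalment in the next round.

For $a\le b$, consider the convex cone of pairs of symmetric matrices
\[
\cK[a,b]=\{(\bZ,\bG):\bG\succeq0,\ a\bG\preceq\bZ\preceq b\bG\},\qquad\text{and write}\quad \pair{t}=(t\bA_i,\bA_i).
\]
The cone grows with the interval and contains $\pair t$ for $t\in[a,b]$. If $t_i=a+\theta_i(b-a)$ with $\theta_i\in[0,1]$, then $\pair{t_i}=\theta_i\pair b+(1-\theta_i)\pair a$. Hence, for real $y_i$,
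\begin{equation}\label{cone}
\sum_iy_i\theta_i\bA_i\succeq0\ \text{ and }\ \sum_iy_i(1-\theta_i)\bA_i\succeq0\quad\Longrightarrow\quad\sum_iy_i\pair{t_i}\in\cK[a,b].
\end{equation}

Given an index set $J$, masses $x_i>0$, probabilities $\eta_i\in(0,1]$ and weights $w_i\ge0$, we obtain new guesses $t_i'$ from the problem
\begin{equation}\label{sdp}
\max_{g\in[0,1]^J,\ t'\in[a,b]^J}\ \sum_{i\in J}\eta_ig_i\quad\text{subject to}\quad\sum_{i\in J}x_iw_i\pair{p_i}-\frac12\sum_{i\in J}x_ig_i\pair{t_i'}\in\cK[a,b].
\end{equation}
This is a semidefinite programme in the variables $g_i$ and $g_it_i'$, and it involves only the $p_i$ with $w_i>0$. The next lemma shows that a sample of size $\mathcal O(s)$ brings most of the $g_i$ close to one. It is in the spirit of the sampling lemmas of \cite{Clarkson,CLMMPS}, and its proof uses Gaussian rounding as in \cite{DL}.

\begin{lemma}\label{certificate}
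Let $\sum_{i\in J}\eta_i\le m$, and let $S_0,S_1\subseteq J$ be independent Bernoulli samples with probabilities $\eta_i$. Let $w_i\ge0$ be arbitrary random weights, and let $k$ count the $i\in S_1$ with $w_i\ne1/\eta_i$. Suppose that the random interval $[a,b]$ contains $p_i$ whenever $i\in S_0$ or $w_i>0$. Then a maximiser of \eqref{sdp} satisfies
\[
\EE\sum_{i\in J}\eta_i(1-g_i)\le2+C_1\sqrt{sm}+4\,\EE k
\]
for an absolute constant $C_1$.
\end{lemma}

\begin{proof} See appendix \ref{app:certificate}. \end{proof}

Fix $m=\mathcal O(s)$ so large that
\begin{equation}\label{choosem}
2+C_1\sqrt{sm}+4C_0s\le m/16 .
\end{equation}
Algorithm \ref{alg} maintains a pair $X=(\bZ,\bG)$ and, for each row, a remaining mass $r_i$, a guess $t_i$ and a credit $\alpha_i$. Throughout, $[a,b]$ is the smallest interval containing the values read so far. A row is \emph{active} if $r_i>0$. To \emph{absorb} a row means to read $p_i$, add $r_i\pair{p_i}$ to $X$ and set $r_i=0$.

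\begin{algorithm}[ht]
\caption{Unbiased range-preserving sketch of one region}\label{alg}
\begin{algorithmic}[1]
\STATE Read $p_1$. Set $X\gets(0,0)$ and, for all $i$, $r_i\gets1$, $\alpha_i\gets0$, $t_i\gets p_1$.
\WHILE{the set $J$ of active rows with $\alpha_i=0$ has more than $m$ elements}
\STATE Set $x_i=\eta_i=m/|J|$ on $J$, and draw independent Bernoulli samples $S_0,S_1$.
\STATE Read $S_0$, absorb $S_1$, and solve \eqref{sdp} with $w_i=\mathbf 1[i\in S_1]/\eta_i$.
\STATE For active $i\in J$ with $g_i\ge1/2$, set $\alpha_i\gets\eta_i/4$ and $t_i\gets t_i'$.
\ENDWHILE
\STATE Absorb the active rows with $\alpha_i=0$.
\WHILE{some row is active}
\STATE Set $\Psi=\sum_{i\text{ active}}1/\alpha_i$ and $\eta_i=m/(\alpha_i\Psi)$. Absorb the active rows with $\eta_i\ge1$.
\STATE On the set $J$ of rows still active, put $x_i=\min\{r_i,8\alpha_i\}$. Read a Bernoulli sample $S_0$.
\STATE\label{draw} Draw $w$ from lemma \ref{guard} so that $\sum_{J}x_i\bigl(\frac1{16}-(w_i-1)\bigr)\pair{t_i}\in\cK[a,b]$.
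\STATE\label{update} Read the $p_i$ with $w_i>0$. Add $\sum_Jx_i\bigl(w_i\pair{p_i}-(w_i-1)\pair{t_i}\bigr)$ to $X$, and set $r_i\gets r_i-x_i$ on $J$.
\STATE Solve \eqref{sdp}. On $J$, set $t_i\gets(\alpha_it_i+x_ig_it_i')/(\alpha_i+x_ig_i)$ and then $\alpha_i\gets(\alpha_i+x_ig_i)/2$.
\ENDWHILE
\STATE \textbf{Return} $\bZ$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{adaptive}
Algorithm \ref{alg} terminates almost surely and reads $\mathcal O(s\log2n)$ entries in expectation. Its output satisfies
\[
\EE\bZ=\sum_ip_i\bA_i,\qquad p_{\min}\sum_i\bA_i\preceq\bZ\preceq p_{\max}\sum_i\bA_i .
\]
Consequently, every $\bU$ and every partition admit an unbiased range-preserving sketch of cost $\mathcal O(\mu s\log2s)$.
\end{theorem}

\begin{proof} See appendix \ref{app:adaptive}. \end{proof}

This cost depends neither on the mesh nor on the contrast. Averaging preserves both unbiasedness and range preservation, so accuracy follows by repetition. For $\mu=1$, each copy is within $p_{\max}-p_{\min}$ of its mean in spectral norm. By the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp}, the average of $\nu$ copies has spectral error at most $\epsilon(p_{\max}-p_{\min})$ with probability at least $1-2s\exp(-\nu\epsilon^2/8)$.

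\section{Conclusions}

In the worst case, a linear control variate that is unbiased and exact cannot stay positive definite with fewer than $s(s+1)/2$ samples per region. A spectral cut-off fitted on a separate sample removes this obstacle while keeping the sampling oblivious. Exact spectral bounds are more demanding, and for them oblivious sampling costs a factor of order at least $s/\log s$ more than adaptive sampling.

Five entries of theorem \ref{main} are determined, three exactly and two up to constants. In the sixth, we do not know whether the logarithm is needed. Our bounds count the coefficients read, the constants have not been optimised, and we report no numerical experiments. In particular, algorithm \ref{alg} solves semidefinite programmes, and a fast version of it remains to be found.

\appendix

\section{Proof of lemma \ref{guard}}\label{app:guard}

The probability $q_i\ge\eta_i$ is determined by $\xi_1,\dots,\xi_{i-1}$, which gives the martingale and variance claims. Suppose that $\bX=\bX_{i-1}\succ0$, and put $\rho=\Tr(\bX^{-1}|\bB_i|)$. Splitting $\bB_i$ into its positive and negative parts shows that $\bX^{-1/2}\bB_i\bX^{-1/2}$ and $\bX^{-1/2}|\bB_i|\bX^{-1/2}$ both have Frobenius norm at most $\rho$. Let $\bH=\bX^{-1/2}(\bX_i-\bX)\bX^{-1/2}$.

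If $\lambda_i=1$, then $w_i=1$, $\bH\succeq0$ and $\rho\ge\epsilon/8$. Hence $\log\det(\bI+\bH)\ge\log(1+\epsilon\rho/2)\ge\epsilon^2/32$.

If $\lambda_i<1$, then $\rho=\epsilon\lambda_i/8$ and $|w_i-1|\rho\le\rho/q_i\le\epsilon/8$, so $\bH\succeq-\bI/8$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, the conditional mean of $\log\det(\bI+\bH)$ is at least
\[
\EE\bigl[\Tr\,\bH-\|\bH\|_\Fro^2\bigr]\ge\frac{\epsilon\rho}2-\frac{\epsilon^2\rho^2}4-\frac{\rho^2}{q_i}\ge\frac{\epsilon\rho}4=\frac{\epsilon^2\lambda_i}{32}.
\]
In both cases $\bX_i\succ0$. For $i=n$ this gives $\sum_i(w_i-1)\bB_i\preceq\frac\epsilon2(\bI+\sum_i|\bB_i|)\preceq\epsilon\bI$. Also $\EE\bX_n\preceq\epsilon\bI$, so by concavity of $\log\det$,
\[
\frac{\epsilon^2}{32}\,\EE\sum_i\lambda_i\le\EE\log\det\bX_n-\log\det\bX_0\le d\log2 .
\]
Finally, $32\log2<23$. \qed

\section{Proof of proposition \ref{linearlower}}\label{app:lower}

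On the input $\bI$, every region must be read almost surely. Otherwise, by \eqref{local}, the sketch could not be exact on both $\bI$ and $\bI+\bI_{\cI_j}$. Suppose next that $S(\bI)$ equals a fixed set $S$ with $|S|<s$, with probability $\pi>0$. Take a unit vector $\bx$ orthogonal to the rows in $S$, and let $\bP$ equal $1$ on $S$ and $\epsilon$ elsewhere. With probability at least $\pi$ the output on $\bP$ is $\bI$. Positivity and unbiasedness give $\pi\le\bx^\top\bY(\bP)\bx\le\epsilon$, which fails for small $\epsilon$.

For an oblivious sketch, suppose that a set $S$ with $|S\cap\cI_j|<s$ is read with probability $\pi>0$. Take a unit vector $\bx$ orthogonal to the rows in $S\cap\cI_j$. Let $\bT$ equal $1$ on $\cI_j$, let $\bP$ equal $1$ on $S\cap\cI_j$, and let both equal $\epsilon$ elsewhere. They agree on $S$, and $\bY(\bT)\succeq\bI/\mu$. As before, $\pi/\mu\le\bx^\top\bY(\bP)\bx\le\epsilon$, a contradiction.

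For a range-preserving sketch, the matrix $\hY(\bI+\bI_{\{i\}})-\bI$ lies between $0$ and $\bI/\mu$ and has mean $\bA_i$. By \eqref{rankone} it equals $w\bA_i$, with $\EE w=1$ and $0\le w\le1/(\mu\ell_i)$. It vanishes if $i\notin S(\bI)$. Thus $\PP(i\in S(\bI))\ge\mu\ell_i$, and these bounds sum to $\mu s$. \qed

\section{Proof of theorem \ref{positive}}\label{app:positive}

The cost follows from lemma \ref{guard}. Since $\tau_t\bPi_t\preceq8\bF_t$, we have
\[
\pm\tau_t\bPi_t\bE_{t+1}\bPi_t\preceq\tfrac1{16}\tau_t\bPi_t\preceq\tfrac12\bF_t .
\]
Together with $\bF_t\succeq p_{\min}(\bI+\bE_t)$, this proves \eqref{sandwich}. If $\bP=\tau\bI$, then $\tau_t=\tau$, $\bF_t=\tau(\bI+\bE_t)$ and $\bPi_t=\bI$. The errors in \eqref{Yplus} then cancel around the cycle, so the sketch is exact.

Write $\bY=\bY(\bP)$. Regrouping \eqref{Yplus} gives $\bY_+-\bY=\nu^{-1}\sum_t\boldsymbol\Delta_t$, where
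\[
\boldsymbol\Delta_t=\sum_i(w_i^{(t)}-1)\bC_i^{(t-1)},\qquad \bC_i^{(t)}=p_i\bA_i-\tau_t\bPi_t\bA_i\bPi_t .
\]
Given all the samples except the $t$th, $\boldsymbol\Delta_t$ has mean zero. This proves unbiasedness. Since $\nu\ge3$, any two distinct indices can be named $t,t'$ in such a way that $t\ne t'-1$. Then $\boldsymbol\Delta_{t'}$ does not depend on the $t$th sample, so the two terms are uncorrelated. The martingale property and the bound $1/\eta_i-1\le s/(c\ell_i)$ now give
\begin{equation}\label{VQ}
\VV(\bY_+)\le\frac s{\nu c}\,\EE Q,\qquad Q=\sum_i\|\bC_i\|_\Fro^2/\ell_i .
\end{equation}
From here on we consider one sample and drop its index.

Let $\bPi^\perp=\bI-\bPi$ have rank $k$, and put $z_i=\bu_i^\top\bPi^\perp\bu_i/\ell_i\in[0,1]$. Then
\begin{align*}
\|\bC_i\|_\Fro^2/\ell_i^2&=p_i^2+(\tau^2-2\tau p_i)(1-z_i)^2\\
&=(p_i-\tau)^2+(2z_i-z_i^2)(2\tau p_i-\tau^2)\le(p_i-\tau)^2+4\tau p_iz_i-\tau^2z_i ,
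\end{align*}
because $z\le2z-z^2\le2z$ on $[0,1]$. The minimiser in the definition of $\sigma^2$ is $\tau_\star=\Tr\,\bY/s$. Multiplying by $\ell_i$ and summing,
\begin{equation}\label{Qbound}
Q\le\sigma^2+s(\tau-\tau_\star)^2+4\tau\,\Tr(\bPi^\perp\bY)-\tau^2k .
\end{equation}
Set
\[
\bW=\bF-\bY-\tau_\star\bE=\sum_i(w_i-1)(p_i-\tau_\star)\bA_i,\qquad \omega=\tfrac{16}{15}\|\bW\|_\Fro .
\]
We have $\Tr\,\bW=(\tau-\tau_\star)(s+\Tr\,\bE)$ and $s+\Tr\,\bE\ge15s/16$, so $|\tau-\tau_\star|\le\omega/\sqrt s$. On the range of $\bPi^\perp$, the eigenvalues of $\bF$ are below $\tau/8$. Using $\bY=\bF-\tau_\star\bE-\bW$ and $k\le s$, we get
\[
\Tr(\bPi^\perp\bY)\le\frac{k\tau}8+\frac{k\tau_\star}{16}+\frac{15}{16}\sqrt k\,\omega\le\frac{3k\tau}{16}+\sqrt k\,\omega .
\]
The last two terms of \eqref{Qbound} thus sum to at most $4\tau\sqrt k\,\omega-k\tau^2/4\le16\omega^2$. It follows that
\[
Q\le\sigma^2+17\omega^2\le\sigma^2+20\|\bW\|_\Fro^2 .
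\]
Finally $\EE\|\bW\|_\Fro^2\le s\sigma^2/c$, and \eqref{VQ} yields \eqref{variance}. \qed

\section{Proof of lemma \ref{certificate}}\label{app:certificate}

We begin with a deterministic claim. For vectors $\bv_i\in\RR^s$ indexed by $J'\subseteq J$, and for $S\subseteq J'$, put
\[
\Gamma(S)=\sup_{\by\in\RR^s}\ \sum_{i\in J':\,|\bv_i^\top\by|>1}\bigl(\eta_i-\mathbf 1[i\in S]\bigr)\ge0,\qquad\bF=\sum_{i\in S}\bv_i\bv_i^\top .
\]
We claim that some $g\in[0,1]^{J'}$ satisfies
\begin{equation}\label{dominate}
\sum_{J'}\eta_ig_i\bv_i\bv_i^\top\preceq2\bF,\qquad\sum_{J'}\eta_i(1-g_i)\le2\Gamma(S).
\end{equation}
Apply the definition of $\Gamma$ to $\by/\sqrt\lambda$ and integrate over $\lambda\in(0,1)$. This gives
\[
\sum_{J'}\eta_i\min\{(\bv_i^\top\by)^2,1\}\le\by^\top\bF\by+\Gamma(S).
\]
Now let $\by$ be a centred Gaussian vector with covariance $\bW\succeq0$. A standard normal variable $\gamma$ satisfies $\min\{h\gamma^2,1\}\ge\min\{h,1\}\min\{\gamma^2,1\}$ for $h\ge0$, and $\EE\min\{\gamma^2,1\}=1-\sqrt{2/(\pi e)}>1/2$. Taking expectations, we obtain
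\[
\sum_{J'}\eta_i\min\{\bv_i^\top\bW\bv_i,1\}-2\,\Tr(\bW\bF)\le2\Gamma(S).
\]
The left side is the minimum over $g\in[0,1]^{J'}$ of
\[
\sum_{J'}\eta_i(1-g_i)+\Tr\Bigl(\bW\Bigl(\sum_{J'}\eta_ig_i\bv_i\bv_i^\top-2\bF\Bigr)\Bigr).
\]
This expression is affine in each of $g$ and $\bW$, and the cube is compact. By the minimax theorem, a single $g$ makes it at most $2\Gamma(S)$ for all $\bW\succeq0$, which is \eqref{dominate}.

Let $[a_0,b_0]\subseteq[a,b]$ be the smallest interval containing the $p_i$ with $i\in S_0$, and let $J'=\{i\in J:p_i\in[a_0,b_0]\}$. If $S_0$ is empty, take $J'$ empty. List $J$ by decreasing $p_i$. A row outside $J'$ has either no predecessor or no successor in $S_0$. Since $\sum_i\eta_i\prod_{j<i}(1-\eta_j)\le1$, and likewise in the reverse order,
\begin{equation}\label{outside}
\EE\sum_{J\setminus J'}\eta_i\le2 .
\end{equation}

Condition on $S_0$, and write $p_i=a_0+\theta_i(b_0-a_0)$ on $J'$, with $\theta_i=0$ if $a_0=b_0$. Consider the two families
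\[
\bv_i=(x_i\theta_i/\eta_i)^{1/2}\bu_i\qquad\text{and}\qquad\bv_i=(x_i(1-\theta_i)/\eta_i)^{1/2}\bu_i ,
\]
which do not depend on $S_1$. We use the following standard bound \cite[Section 8.3]{Vershynin}. For a family of subsets of an $l$-point set with VC dimension at most $d$, and independent uniform signs $\varepsilon_i$, one has $\EE\sup_A|\sum_{i\in A}\varepsilon_i|=\mathcal O(\sqrt{dl})$. Each set $\{i:|\bv_i^\top\by|>1\}$ is a disjoint union of two sets cut out by half-spaces, and half-spaces have VC dimension $s+1$. Symmetrisation and $\EE|S_1|\le m$ therefore give $\EE\,\Gamma(S_1\cap J')=\mathcal O(\sqrt{sm})$ for both families.

Let $S=\{i\in S_1\cap J':w_i=1/\eta_i\}$, so that $\Gamma(S)\le\Gamma(S_1\cap J')+k$. Apply \eqref{dominate} to each family, and let $g$ be the pointwise minimum of the two vectors obtained. By \eqref{cone},
\[
\sum_Sx_iw_i\pair{p_i}-\frac12\sum_{J'}x_ig_i\pair{p_i}\in\cK[a_0,b_0]\subseteq\cK[a,b].
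\]
The terms $x_iw_i\pair{p_i}$ with $i\notin S$ also lie in $\cK[a,b]$. We thus have a feasible point of \eqref{sdp}, with $t_i'=p_i$ on $J'$ and $g_i=0$ outside $J'$. On $J'$, the sum $\sum\eta_i(1-g_i)$ is at most the total of $2\Gamma(S)$ over the two families. With \eqref{outside}, this gives the stated bound for the feasible point, and hence for a maximiser. \qed

\section{Proof of theorem \ref{adaptive}}\label{app:adaptive}

\emph{The sampling step.} To carry out line \ref{draw}, write $t_i=a+\theta_i(b-a)$, with $\theta_i=0$ if $a=b$. Let $\bM_i=x_i\,\mathrm{diag}(\theta_i\bA_i,(1-\theta_i)\bA_i)$ and $\bM=\sum_J\bM_i$. Apply lemma \ref{guard} to $\bB_i=\bM^{-1/2}\bM_i\bM^{-1/2}$, with the probabilities $\eta_i$ and $\epsilon=1/16$. It gives $\sum_J(w_i-1)\bM_i\preceq\bM/16$, and \eqref{cone} turns this into the required inclusion.

In this step $S_1=\{i:\xi_i\le\eta_i\}$ is a Bernoulli sample independent of $S_0$. A row of $S_1$ has $w_i\ne1/\eta_i$ only if $\lambda_i>\eta_i$. As $\lambda_i$ is determined before $\xi_i$,
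\[
\EE k\le\EE\sum_J\eta_i\mathbf 1[\lambda_i>\eta_i]\le\EE\sum_J\lambda_i\le C_0s .
\]
In the first loop $k=0$. By lemma \ref{certificate} and \eqref{choosem}, every round of either loop therefore satisfies, conditionally on the past,
\begin{equation}\label{progress}
\EE\sum_J\eta_i(1-g_i)\le m/16 .
\end{equation}

\emph{The invariant.} We show that between rounds $t_i\in[a,b]$ and
\begin{equation}\label{invariant}
X-\sum_{i\text{ active}}\alpha_i\pair{t_i}\in\cK[a,b].
\end{equation}
The guesses stay in $[a,b]$ because they are convex combinations of points of that growing interval. The inclusion holds initially, and it survives both widening the interval and absorbing a row. In the first loop, $X$ gains $\sum_Jx_iw_i\pair{p_i}$, and each new credit is at most $x_ig_i/2$. The constraint in \eqref{sdp} then preserves \eqref{invariant}. In the second loop, the new value of $X-\sum_J\alpha_i\pair{t_i}$, expressed through the values just before line \ref{update}, is
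\begin{multline*}
\Bigl(X-\sum_J\alpha_i\pair{t_i}\Bigr)+\sum_J\Bigl(\frac{\alpha_i}2-\frac{x_i}{16}\Bigr)\pair{t_i}+\sum_Jx_i\Bigl(\frac1{16}-(w_i-1)\Bigr)\pair{t_i}\\
+\Bigl(\sum_Jx_iw_i\pair{p_i}-\frac12\sum_Jx_ig_i\pair{t_i'}\Bigr).
\end{multline*}
The four terms lie in the cone by \eqref{invariant}, by $x_i\le8\alpha_i$, by line \ref{draw} and by \eqref{sdp}, respectively. Dropping the credits of rows that have become inactive only adds elements of the cone.

\emph{The cost.} In the first loop, at most $2\sum_J(1-g_i)$ rows remain in $J$. By \eqref{progress}, this number has conditional mean at most $|J|/8$. When the loop ends, every active row has $\alpha_i\ge1/(4n)$, so the second loop starts with $\Psi\le4n^2$.

A row that stays active through a round of the second loop has $x_i=8\alpha_i$, so its new credit is $\alpha_i(1+8g_i)/2$. By convexity, $1/(1+8g)\le(1-g)+1/9$ on $[0,1]$. Since $1/\alpha_i=\Psi\eta_i/m$, the new potential $\Psi'$ has conditional mean
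\[
\EE\Psi'\le\frac{2\Psi}m\,\EE\sum_J\eta_i\Bigl(1-g_i+\frac19\Bigr)\le2\Psi\Bigl(\frac1{16}+\frac19\Bigr)<\frac\Psi2 .
\]
A round that starts with $\Psi\le8$ is the last, because then $8\alpha_i\ge1\ge r_i$ for all active rows. By Markov's inequality, each loop lasts more than $h+1$ rounds with probability at most $n^22^{-h}$. The algorithm thus terminates almost surely, after $\mathcal O(\log2n)$ rounds on average. Given the past, each round reads at most $3m+C_0s$ entries in expectation, and at most $m+1$ entries are read outside the loops. The expected total is $\mathcal O(s\log2n)$.

\emph{The output.} Every step preserves $\bG+\sum_ir_i\bA_i=\sum_i\bA_i$. At termination $\bG=\sum_i\bA_i$, so \eqref{invariant} and $[a,b]\subseteq[p_{\min},p_{\max}]$ give the two-sided bound.

The matrix $\bZ+\sum_ir_ip_i\bA_i$ is unchanged by absorption. Line \ref{update} changes it by $\sum_Jx_i(w_i-1)(p_i-t_i)\bA_i$, which has conditional mean zero. This matrix is therefore a martingale starting at $\sum_ip_i\bA_i$. It is bounded, because \eqref{invariant} implies $0\preceq\bZ\preceq p_{\max}\sum_i\bA_i$. Its terminal value $\bZ$ thus has mean $\sum_ip_i\bA_i$.

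For the last assertion of the theorem, draw the weights of lemma \ref{balanced}, run the algorithm on the non-zero matrices $w_i\bA_i$ of each region, and add the outputs. In region $j$ these matrices sum to $\bY_j$ and number at most $s(s+1)/2$. The result is therefore range-preserving and has cost $\mathcal O(\mu s\log2s)$. Its mean given the weights is $\sum_iw_ip_i\bA_i$, so it is unbiased. \qed

\end{document}
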